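# On the limits of universality for large wavelet random matrices based on non-Gaussian fractional measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a well-conditioned linear mixture of $p$ independent fractional Brownian motions, and its wavelet random matrix built from $N$ coefficients at a large scale $a$. The rescaled log-eigenvalues are known to recover the Hurst distribution when $p=o(\sqrt N)$. We determine how far this extends to i.i.d. latent processes that keep the covariance, the stationary increments and the dyadic self-similarity of fractional Brownian motion, and whose sample wavelet variance is nondegenerate. Over this class, the empirical spectral distribution always has the correct limit if and only if $p=o(N)$. Indeed, for every Hurst exponent we construct a process for which a positive fraction of the eigenvalues vanish as soon as $p\ge cN$, however small $c>0$ is. No such example is self-similar under all dilations: for those processes, ergodic or not, the exact condition is $\limsup p/N\le1$. Finally, under a two-sided bound on the sample wavelet variance, all the log-eigenvalues converge simultaneously if $p=o(\sqrt N)$, and a Weierstrass process shows that this can fail once $p\ge \sqrt N a^{\varepsilon}$.

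## 1 Introduction

Let $Y$ be a $p$-variate process observed over a time span $n$. At a dyadic scale $a=a(n)$, its wavelet transform consists of $N=n/a$ vectors $\mathcal D(a,k)\in\mathbb R^p$. The associated *wavelet random matrix* is
$$\mathbf W_n=\frac1N\sum_{k=1}^N\mathcal D(a,k)\mathcal D(a,k)^* .\tag{1.1}$$
Abry, Didier, Orejola and Wendt (2024) studied (1.1) for measurements
$$Y(t)=\mathbf P(n)\,(X_1(t),\dots,X_p(t))^*.\tag{1.2}$$
Here $\mathbf P(n)$ is an unknown well-conditioned matrix, and the $X_i$ are independent fractional Brownian motions (fBm) whose Hurst exponents $\mathcal H_i$ are drawn from a law $\pi$. Their Theorems 3.1 and 3.2 give the *bulk limit*
$$\frac1p\,\#\Big\{\ell:\frac{\log\lambda_\ell(\mathbf W_n)}{\log a}\le\upsilon\Big\}\ \xrightarrow{\mathbb P}\ \mathbb P(2\mathcal H_1+1\le\upsilon)\tag{B}$$
at every continuity point $\upsilon$. Their proofs give the stronger *uniform limit*
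$$\max_{\ell\le p}\Big|\frac{\log\lambda_\ell(\mathbf W_n)}{\log a}-(2\mathcal H_{(\ell)}+1)\Big|\ \xrightarrow{\mathbb P}\ 0,\tag{U}$$
where eigenvalues and exponents are listed in increasing order. The hypotheses include finite support of $\pi$ and $p=o(\sqrt N)$. With universality in mind, those authors ask whether one can allow $p=o(N)$, or $p/N\to c>0$, or a general $\pi$, or non-Gaussian latent processes.

In this paper, we locate the points at which universality breaks down. We replace fBm by an arbitrary *source*. This is a process with the covariance of fBm, stationary increments, exact self-similarity under dilation by $2$, and a nondegenerate sample wavelet variance (Definition 2.1). Dyadic dilations are the only ones that enter (1.1). The results are as follows.

| Limit | Class of sources | Holds for every source if | Fails for some source if |
|---|---|---|---|
| (B) | all (Theorem 3.1) | $p=o(N)$ | $\limsup p/N>0$ |
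| (U) | regular (Theorem 3.2) | $p=o(\sqrt N)$ | $p\ge\sqrt N a^\varepsilon$, $\varepsilon>0$ |
| (B) | fully self-similar (Theorem 3.3) | $\limsup p/N\le1$ | $\limsup p/N>1$ |

The main construction is the one in the first row. It exists for every Hurst exponent, and it makes a positive fraction of the eigenvalues exactly zero. For exponent $1/2$, it can be taken to have Brownian covariance, ergodic increments and uniformly $1/2$-Hölder paths. The second row shows that the exponent in the condition $p=o(\sqrt N)$ is optimal for (U) once Gaussianity is dropped. The third row shows that the main construction cannot be made self-similar under all dilations.

The closest earlier work is the paper just described and its sequel (Abry et al. (2025)), which retains conditional Gaussianity and $p=o(\sqrt N)$. Abry, Boniece, Didier and Wendt (2021) allow some non-Gaussian measurements, with a fixed number of exponents. For sample covariance matrices with independent rows, Marchenko–Pastur-type limits are known under concentration of quadratic forms (Bai and Zhou (2008), Yaskov (2016)), and for stationary rows with a trivial remote past (Merlevède and Peligrad (2016)). Theorem 3.3 assumes neither property, nor even ergodicity.

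Our constructions use classical ingredients. The first rests on the Rudin–Shapiro sequence (Rudin (1959)), the self-affinity of its partial sums (Brillhart, Erdős and Morton (1983)) and its generalization by Allouche and Liardet (1991). Björklund (2026) recently used this sequence as a counterexample to Fourier central limit theorems. That repeated sampling from $O(N)$ directions creates an atom at zero is well known for coordinate vectors (see, e.g., Xie (2026)). The task here is to realize that effect in a process with continuous time stationarity, exact scaling and the fBm covariance. The second construction is a randomized Weierstrass–Mandelbrot function (cf. Berry and Lewis (1980)). The proof of Theorem 3.3 adapts two ideas from finite-dimensional linear algebra: the description of generic rank in Rado (1942) and Lovász (1989), and the isotropic position of Barthe (1998) and Forster (2002).

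Section 2 sets up the model. Section 3 contains the theorems and the main lines of their proofs, and Section 4 lists what remains open. The constructions and technical statements are in the appendices.

## 2 Preliminaries and assumptions

### 2.1 Notation

Eigenvalues $\lambda_\ell$ and singular values $\sigma_\ell$ are in increasing order, and $\log0=-\infty$. We write $A^*$ for the conjugate transpose, $\|A\|_F$ for the Frobenius norm and $\preceq$ for the semidefinite order. The matrices $A_S$ and $A^S$ consist of the columns and the rows of $A$ indexed by $S$, respectively, and $[A,B]$ denotes juxtaposition. The constant $C$ may change from line to line and never depends on $n$.

The wavelet $\psi$ satisfies the standard conditions recalled in Appendix A. In particular, it is supported in $[0,T]$, $T\in\mathbb N$.

### 2.2 Measurements

For a univariate process $X$, set
$$d(t)=\int\psi(u-t)X(u)\,du,\qquad V_N=\frac1N\sum_{k=1}^Nd(k)^2 .$$
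If $X$ has strictly stationary increments and finite variance, then $d$ is stationary. By Birkhoff's theorem, $V_N$ then has an a.s. limit $V$.

**Definition 2.1.** Let $\pi$ be a Borel probability measure on $(0,1)$. A *source* is a pair $(\mathcal H,X)$, with $\mathcal H\sim\pi$ and $X$ a measurable process on $\mathbb R$, such that, given $\mathcal H=H$:

- (S1) $X$ is centered, has strictly stationary increments, and $\mathbb EX(t)^2=|t|^{2H}$;
- (S2) $X(2\,\cdot)$ and $2^HX$ have the same law;
- (S3) $V>0$ a.s.

A source is *regular* if, for some $C$ and all $N$, $\mathbb P(C^{-1}\le V_N\le C)\ge1-C/N$. It is *fully self-similar* if (S2) holds with every $\lambda>0$ in place of $2$.

The following assumptions are in force throughout.

**Assumption (A1).** The measurements are given by (1.2), where the $(\mathcal H_i,X_i)$ are independent copies of one source, whose law does not depend on $n$.

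**Assumption (A2).** The scale $a$ is a power of $2$, $N=n/a$ is an integer, and $a,N,p\to\infty$.

**Assumption (A3).** The matrix $\mathbf P=\mathbf P(n)$ is invertible, and $\log\sigma_1(\mathbf P)/\log a$ and $\log\sigma_p(\mathbf P)/\log a$ tend to $0$ in probability.

By (S1), a source has exactly the covariance of fBm given $\mathcal H$. By (S2) and (S3), univariate wavelet analysis of one latent path recovers its exponent. The Gaussian model of Abry et al. (2024) is regular and fully self-similar, and (A3) is their assumption (A5). Under (S1) and full self-similarity, (S3) only says that $X$ is a.s. not the zero function (Lemma C.2).

### 2.3 Wavelet random matrices

In continuous time, $\mathcal D(a,k)=a^{-1/2}\int\psi(t/a-k)Y(t)\,dt$. Define
$$x_i(t)=N^{-1/2}\big(d_i(k+t)\big)_{k=1}^N\in\mathbb R^N,\qquad Z(t)=[x_1(t),\dots,x_p(t)],\qquad Z=Z(0).$$
Here $d_i$ is the transform of $a^{-\mathcal H_i}X_i(a\,\cdot)$, which by (S2) is again a copy of the source. Then
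$$\mathbf W_n=\mathbf P\Lambda Z^*Z\Lambda\mathbf P^*,\qquad\Lambda=\operatorname{diag}(a^{\mathcal H_i+1/2}).\tag{2.1}$$
By Lemma B.1, the limit (B) holds as soon as
$$\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\frac1p\,\mathbb E\,\#\{\ell:\lambda_\ell(Z^*Z)\le\varepsilon\}=0.\tag{2.2}$$

## 3 Main results

### 3.1 Continuous time

The first theorem says that (B) holds for all sources if and only if $p=o(N)$.

**Theorem 3.1.**

(i) *If $p=o(N)$, then (B) holds for every source.*

(ii) *For every $H\in(0,1)$ there is a source with $\pi=\delta_H$, depending only on $H$ and $\psi$, with the following property. For each $c>0$ there is $\delta>0$ such that, if $p\ge cN$, then*
$$\mathbb P(\dim\ker\mathbf W_n\ge\delta p)\to1 .$$
*In particular, (B) fails for this source whenever $\limsup p/N>0$. For $H=1/2$, the source can be chosen so that its increments are ergodic under real time shifts and $|X(t)-X(s)|\le C|t-s|^{1/2}$ for a deterministic $C$.*

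*Proof.* (i) Let $O$ be the off-diagonal part of $Z^*Z$. By independence and (A.2),
$$\mathbb E\|O\|_F^2\le p^2\operatorname{tr}\big[(\mathbb E\,x_1(0)x_1(0)^*)^2\big]\le Cp^2/N.\tag{3.1}$$
The diagonal entries of $Z^*Z$ are copies of $V_N$, and at most $\varepsilon^{-2}\|O\|_F^2$ eigenvalues of $O$ exceed $\varepsilon$ in modulus. By Weyl's inequalities,
$$p^{-1}\mathbb E\,\#\{\ell:\lambda_\ell(Z^*Z)\le\varepsilon\}\le\mathbb P(V_N\le2\varepsilon)+C\varepsilon^{-2}p/N .$$
Thus (S3) gives (2.2).

(ii) Take the source of Proposition B.1, or that of Proposition B.2 if $H=1/2$. If $p>2N$, the kernel has dimension at least $p-N\ge p/2$. So suppose $cN\le p\le2N$.

Proposition B.3 provides $N$ disjoint events, each of probability at least $c_0/N$. On each of them, the column $x(0)$ lies in a deterministic subspace of dimension at most $r_0$. Call an event *crowded* if it occurs for more than $r_0$ of the $p$ copies. Each crowded event yields a linear relation among columns of $Z$, and these relations have disjoint supports. By (2.1), $\dim\ker\mathbf W_n$ is at least the number $M$ of crowded events.

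By the Poisson approximation to the binomial law, $\mathbb EM\ge4\delta N$ for large $n$, where $\delta\in(0,1/4]$ depends only on $cc_0$ and $r_0$. Resampling one copy changes $M$ by at most $1$, so $\operatorname{Var}M\le p$ by the Efron–Stein inequality. Hence $M\ge2\delta N\ge\delta p$ with probability tending to one. $\Box$

The second theorem concerns the uniform limit.

**Theorem 3.2.**

(i) *If $p=o(\sqrt N)$, then (U) holds for every regular source.*

(ii) *For every $H\in(0,1)$ there is a regular, fully self-similar source with $\pi=\delta_H$ such that, if $p\ge\sqrt Na^\varepsilon$ for some $\varepsilon>0$, then*
$$\frac{\log\lambda_1(\mathbf W_n)}{\log a}\le2H+1-\frac\varepsilon3+o_{\mathbb P}(1).$$

*Proof.* (i) With probability at least $1-Cp/N$, all diagonal entries of $Z^*Z$ lie in $[C^{-1},C]$. By (3.1), $\|O\|_F\to0$ in probability. Lemma B.1(i) now gives (U).

(ii) Let $w=2^U$, with $U$ uniform on $[0,1]$. Independently, let $(\eta_j)_{j\in\mathbb Z}$ be Haar distributed on the compact group $\{\eta\in(\mathbb R/2\pi\mathbb Z)^{\mathbb Z}:\eta_{j+1}=2\eta_j\}$. Put
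$$X(t)=\sum_{j\in\mathbb Z}(2^jw)^{-H}\big[\cos(2^jwt+\eta_j)-\cos\eta_j\big].$$
The series converges, is centered and satisfies $|X(t)-X(s)|\le C|t-s|^H$. A time shift translates $\eta$ within the group. A dilation rotates $U$ modulo $1$ and shifts the index of $\eta$. Hence $X$ has stationary increments and is self-similar under all dilations. Moreover, by (A.1),
$$d(k)=\operatorname{Re}\sum_jA_j(w)e^{\mathrm i(2^jwk+\eta_j)},\qquad A_j(w)=(2^jw)^{-H}\overline{\widehat\psi(2^jw)},$$
where $|A_j|\le C2^{-|j|}$ and $\sum_j|A_j|^2\ge b>0$ uniformly in $w\in[1,2]$.

We check regularity. Fix $J_0$ with $\sum_{|j|>J_0}|A_j|\le\sqrt b/10$ for all $w$. Let $\Theta$ be the distance from $2\pi\mathbb Z$ to the set of nonzero numbers $(2^j\pm2^{j'})w$ with $|j|,|j'|\le J_0$. Summing geometric series shows that the terms $|j|\le J_0$ of $d(k)$ have mean square
$$\tfrac12\sum_{|j|\le J_0}|A_j|^2+O\big((N\Theta)^{-1}\big)$$
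over $k\le N$. This is at least $b/4$ when $N\Theta$ exceeds a large constant, an event of probability $1-O(1/N)$. On that event, $V_N^{1/2}\ge\sqrt b/2-\sqrt b/10$. Also, $V_N\le C$ always. So a constant multiple of $X$ is a regular source.

Next, let $J=\lfloor(\varepsilon/6)\log_2a\rfloor$. Suppose two copies satisfy
$$|w-w'|\le8^{-J}/N,\qquad|\eta_{-J}-\eta'_{-J}|\le8^{-J}.\tag{3.2}$$
For $|j|\le J$ and $k\le N$, their phases differ by at most $2^J8^{-J}+4^J8^{-J}$, and their amplitudes by at most $C2^J8^{-J}$. The terms $|j|>J$ contribute $O(2^{-J})$. The two columns of $Z$ are therefore within $C2^{-J}$ of each other, whence $\lambda_1(Z^*Z)\le Ca^{-\varepsilon/3}$.

The range of $(w,\eta_{-J})$ splits into at most $7\cdot64^JN\le7a^\varepsilon N$ boxes within which (3.2) holds. By the birthday bound, the $p$ copies occupy distinct boxes with probability at most $\exp\{-p(p-1)/(14a^\varepsilon N)\}\to0$. Finally, $\lambda_1(\mathbf W_n)\le\sigma_p(\mathbf P)^2a^{2H+1}\lambda_1(Z^*Z)$, and (A3) completes the proof. $\Box$

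The source in Theorem 3.1(ii) is only dyadically self-similar. The third theorem shows that this is unavoidable.

**Theorem 3.3.** *For every fully self-similar source, (B) holds if and only if $\limsup p/N\le1$.*

*Proof.* Necessity follows from $\operatorname{rank}\mathbf W_n\le N$. For sufficiency, suppose that (2.2) fails. We will find a set of columns whose span is too small and is almost unchanged by small time shifts. This will contradict Proposition C.1.

Write $|Z|=(Z^*Z)^{1/2}$. Along a subsequence, $p/N\to c\le1$ and the mean spectral distribution of $|Z|$ converges to a law with an atom at $0$. The proof of Theorem 3.1(i) forces $c>0$. Let $\nu>0$ be $c$ times the mass of that atom. Choose $\varepsilon_n\downarrow0$ so slowly that the projection $K=\mathbf 1_{[0,\varepsilon_n]}(|Z|)$ satisfies $N^{-1}\mathbb E\operatorname{tr}K\to\nu$. With $f_\varepsilon(s)=(1-|s|/\varepsilon)_+$, it follows that
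$$\lim_{\varepsilon\downarrow0}\limsup_nN^{-1}\mathbb E\|K-f_\varepsilon(|Z|)\|_F^2=0.\tag{3.3}$$
Pass to a further subsequence along which the law of $K_{11}$ converges. From now on we use the asymptotic rank $\operatorname{rk}$ and the asymptotic size $\langle\cdot\rangle$ of Appendix C, with the rules of Lemma C.1. If $t_n\downarrow0$ slowly enough, the set $D=\{i:K_{ii}>t_n\}$ satisfies
$$\lim_{t\downarrow0}\big\langle\{i\in D:K_{ii}\le t\}\big\rangle=0.\tag{3.4}$$

*Step 1: the columns in $D$ are dependent.* We have $\|ZK\|\le\varepsilon_n$ and $\|K^{D^c}\|_F^2=\sum_{i\notin D}K_{ii}\le t_np$. Hence $\operatorname{rk}(Z_DK^D)=0$ and $\operatorname{rk}K^D=\nu$. By Sylvester's inequality,
$$\operatorname{rk}Z_D\le\langle D\rangle-\nu.\tag{3.5}$$

*Step 2: a thin part of $D$ is almost redundant.* Split $\{1,\dots,p\}$ into $q$ deterministic blocks $B_s$ whose sizes differ by at most one. Put $D_s=D\cap B_s$ and $\beta_s=\langle D_s\rangle-\operatorname{rk}K^{D_s}$.

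The columns of $Z$ are exchangeable and $\|K\|_F^2\le p$. So the sum of $K_{il}^2$ over pairs $i\ne l$ in a common block has mean at most $2p/q$. Apply Weyl's inequalities at level $t/2$ to the principal submatrices of $K$ indexed by $\{i\in D_s:K_{ii}>t\}$. This gives
$$\sum_s\beta_s\le\big\langle\{i\in D:K_{ii}\le t\}\big\rangle+\frac8{t^2q}.$$
By (3.4), $\sum_s\beta_s\to0$ as $q\to\infty$.

Up to a term of asymptotic rank zero, $Z_{D_s}K^{D_s}=-Z_{D\setminus D_s}K^{D\setminus D_s}$. Therefore, by Sylvester's inequality,
$$\operatorname{rk}Z_{D\setminus D_s}\ge\operatorname{rk}\Big([Z_{D\setminus D_s},Z_{D_s}]\operatorname{diag}(I,K^{D_s})\Big)\ge\operatorname{rk}Z_D-\beta_s.\tag{3.6}$$

*Step 3: shifting one block barely changes $D$.* Obtain $Z'$ from $Z$ by replacing $x_i(0)$ with $x_i(h)$ for $i\in B_s$. By stationarity and independence, $Z'$ has the law of $Z$. Define $K'$ and $D'$ from $Z'$ as above.

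A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. Applying this to $\left(\begin{smallmatrix}0&Z\\Z^*&0\end{smallmatrix}\right)$ gives
$$\mathbb E\|f_\varepsilon(|Z|)-f_\varepsilon(|Z'|)\|_F^2\le2\varepsilon^{-2}p\,\mathbb E(d(h)-d(0))^2 .$$
Since $d$ is mean-square continuous, (3.3) shows that $\limsup_nN^{-1}\mathbb E\|K-K'\|_F^2\to0$ as $h\to0$. An index in $D\setminus D'$ has either $K_{ii}\le t$ or $|K_{ii}-K'_{ii}|\ge t-t_n$. So (3.4) yields $\langle D\setminus D'\rangle\to0$, and
$$\operatorname{rk}Z'_D\le\operatorname{rk}Z'_{D'}+\langle D\setminus D'\rangle=\operatorname{rk}Z_D+o(1),\qquad h\to0.\tag{3.7}$$

*Step 4: conclusion.* Up to the order of columns, $Z'_D=[Z_{D\setminus D_s},Z(h)_{D_s}]$. By submodularity, (3.6) and (3.7),
$$\operatorname{rk}[Z_D,Z(h)_{D_s}]-\operatorname{rk}Z_D\le\operatorname{rk}Z'_D-\operatorname{rk}Z_{D\setminus D_s}\le\beta_s+o(1).$$
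Sum over $s$ using submodularity, let $h\to0$, and then let $q\to\infty$. We obtain $\operatorname{rk}[Z_D,Z(h)_D]\to\operatorname{rk}Z_D$ as $h\to0$. For every fixed $R$, submodularity and (3.5) now give
$$\limsup_{h\to0}\ \operatorname{rk}[Z(h)_D,Z(2h)_D,\dots,Z(Rh)_D]\le\langle D\rangle-\nu .$$
This contradicts Proposition C.1 with $9\delta<\nu$. $\Box$

### 3.2 Discrete time

Let $\widetilde{\mathbf W}_n$ be the matrix (1.1) computed from the samples $Y(l)$, $l\in\mathbb Z$, by Mallat's algorithm (see (A.3)). As in Abry et al. (2024), only coefficients free of border effects are used.

**Theorem 3.4.** *Theorems 3.1 and 3.3 hold for $\widetilde{\mathbf W}_n$. Theorem 3.2(i) holds for $\widetilde{\mathbf W}_n$ if, in addition, $p\,\mathbb Ea^{-2\mathcal H}\to0$. Theorem 3.2(ii) holds with $\varepsilon/3$ replaced by $\min\{\varepsilon/3,2H\}$.*

The additional condition is implied by assumption (A4) of Abry et al. (2024).

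*Proof.* The factorization (2.1) holds with a matrix $\widetilde Z$ built from
$$\widetilde d(k)=\sum_lX(k+l/a)\int\psi(u)\phi(au-l)\,du .$$
Since $\sum_l\phi(\cdot-l)=1$ a.e.,
$$\widetilde d(k)-d(k)=\sum_l\int\psi(u)\phi(au-l)\big[X(k+l/a)-X(k+u)\big]du,$$
where only $|u-l/a|\le T/a$ contributes. By (S1) and Minkowski's inequality,
$$\mathbb E\|\widetilde Z-Z\|_F^2\le Cp\,\mathbb Ea^{-2\mathcal H}=o(p).$$
By Weyl's inequalities, (2.2) passes from $Z$ to $\widetilde Z$. Under the additional condition, so do the bounds on the extreme singular values. This proves the positive statements.

For $a\ge T$, $\widetilde d(k)$ is the integral of $X(k+\cdot)$ against a signed measure on $[-1,T]$ of total mass zero. So Proposition B.3 applies, and the proof of Theorem 3.1(ii) is unchanged. For the Weierstrass source, the Hölder bound gives $|\widetilde d(k)-d(k)|\le Ca^{-H}$. Under (3.2), two columns of $\widetilde Z$ are thus within $C(a^{-\varepsilon/6}+a^{-H})$ of each other. $\Box$

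## 4 Conclusion, discussion and open problems

For independent sources, Theorems 3.1 and 3.3 answer questions (i), (ii), (iii) and (v) in Section 4 of Abry et al. (2024). The bulk limit extends to $p=o(N)$, to every $\pi$ and to every source. It extends to $p/N\to c\in(0,1]$ under full self-similarity. It extends to no $c>0$ under dyadic self-similarity alone.

Two questions are left open. First, for $H\ne1/2$ our counterexample is a nonergodic mixture of Gaussian processes, and we do not know whether an ergodic one with the exact fBm covariance exists. Second, Theorem 3.2 does not decide (U) when $p$ lies between a constant multiple of $\sqrt N$ and $\sqrt Na^{o(1)}$.

## Appendix A. Wavelet framework

We keep assumptions (W1)–(W3) of Abry et al. (2024). The real functions $\phi$ and $\psi$ are the scaling function and the wavelet of an orthonormal multiresolution analysis. Both are supported in $[0,T]$, $\widehat\phi(0)=1$, $\psi$ has at least two vanishing moments, and $|\widehat\psi(\omega)|\le C(1+|\omega|)^{-\alpha}$ for some $\alpha>1$.

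It follows that $\psi$ is continuous, that $\widehat\psi$ has countably many real zeros, and that $\sum_l\phi(\cdot-l)=1$ a.e. Moreover,
$$|\widehat\psi(\omega)|\le C\min\{\omega^2,|\omega|^{-1}\},\qquad\sum_{j\in\mathbb Z}|\widehat\psi(2^j\omega)|^2=1\quad(\omega\neq0).\tag{A.1}$$
The identity holds a.e. for every orthonormal wavelet (Hernández and Weiss (1996), Chapter 7), and here everywhere by continuity.

Standard fBm has spectral density $f_H(\omega)=c_H|\omega|^{-2H-1}$, with $c_H$ bounded over $H\in(0,1)$. So, for any source, $d$ has a spectral density bounded by $C(1+|\omega|)^{-3}$. Its periodization is bounded, and hence
$$\mathbb E\,x_1(0)x_1(0)^*\preceq(C/N)\,I.\tag{A.2}$$

The discrete-time coefficients are
$$\widetilde{\mathcal D}(a,k)=a^{-1/2}\int\psi(t/a-k)\sum_lY(l)\phi(t-l)\,dt.\tag{A.3}$$

## Appendix B. Auxiliary results

### B.1 From the normalized matrix to the log-eigenvalues

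The first lemma is used for all the positive statements of Section 3.

**Lemma B.1.** *Suppose (2.1) holds and $\mathbb E\|Z\|_F^2=O(p)$.*

(i) *If the spectrum of $Z^*Z$ lies in $[1/\log a,\log a]$ with probability tending to one, then (U) holds.*

(ii) *If (2.2) holds, then so does (B).*

*Proof.* For positive definite $G$, the min–max principle gives
$$\sigma_1(\mathbf P)^2\lambda_1(G)\le a^{-2\mathcal H_{(\ell)}-1}\lambda_\ell(\mathbf P\Lambda G\Lambda\mathbf P^*)\le\sigma_p(\mathbf P)^2\lambda_p(G).$$
With (A3), this proves (i). For (ii), obtain $G$ from $Z^*Z$ by replacing the eigenvalues outside $[1/\log a,\log a]$ with $1$. By (2.2) and Markov's inequality, this is a perturbation of rank $o_{\mathbb P}(p)$. It therefore changes the left side of (B) by $o_{\mathbb P}(1)$. The perturbed matrix satisfies (U), and hence (B) by the law of large numbers. $\Box$

### B.2 A signed dyadic tiling

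Fix $m\in\mathbb N$. Let $(b_j)_{j\in\mathbb Z}$ be independent fair bits, and let $e_0$ be an independent fair sign. Define $(e_j)_{j\in\mathbb Z}$ by
$$e_j=(-1)^{b_jb_{j+m}}e_{j+1}.\tag{B.1}$$
The variable $\theta_j=\sum_{i<j}b_i2^i$ is uniform on $[0,2^j)$. The *cells of level $j$* are the intervals $[k2^j-\theta_j,(k+1)2^j-\theta_j)$, $k\in\mathbb Z$.

For $t\in\mathbb R$, let $b_j(t)$ be $0$ or $1$ according as $t$ lies in the left or the right half of its cell of level $j+1$. Almost surely, $b_j(t)=b_j$ for all large $j$. Define $e_j(t)$ by (B.1) with the bits $b_i(t)$, subject to $e_j(t)=e_j$ for large $j$.

The maps $\tau_t:(b,e)\mapsto(b(t),e(t))$ form a flow. It preserves the probability measure, because it rotates each $\theta_j$ modulo $2^j$ and multiplies $e_0$ by a function of $b$. Shifting the index $j$ also preserves the measure, and it dilates the tiling by $2$.

A cell $I$ of level $j$ has a *sign* $e(I)=e_j(t)$ and a *type* $(b_j(t),\dots,b_{j+m-1}(t))$, where $t\in I$. We use three facts.

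- (T1) The positions and types of the cells of level $j$ are functions of $\theta_{j+m}$.
- (T2) If $I$ has type $(\beta_0,\dots,\beta_{m-1})$, then its half number $s\in\{0,1\}$ has type $(s,\beta_0,\dots,\beta_{m-2})$ and sign $(-1)^{s\beta_{m-1}}e(I)$.
- (T3) The map $\tau_1$ fixes $\theta_0$ and acts on $(b_i)_{i\ge0}$ as the dyadic odometer, which is ergodic. So the $\tau_1$-averages of an integrable function of $b$ converge a.s. to its conditional expectation given $\theta_0$.

The next lemma supplies the second-order structure of both constructions.

**Lemma B.2.** *Given $\theta_{j+m}$, the signs of the cells of level $j$ are centered and orthonormal.*

*Proof.* Centering follows from the symmetry $e\mapsto-e$. Let $t,t'$ lie in distinct cells of level $j$, and let $h\ge j$ be the largest index with $b_h(t)\ne b_h(t')$. Then
$$e_j(t)e_j(t')=\prod_{i=j}^h(-1)^{b_i(t)b_{i+m}(t)+b_i(t')b_{i+m}(t')}.$$
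The factor with $i=h$ equals $(-1)^{b_{h+m}(t)}$. The other factors, and the event that the largest index equals $h$, are determined by $\theta_{h+m}$. Given $\theta_{h+m}$, the bit $b_{h+m}(t)$ is fair. Since $\theta_{h+m}$ determines $\theta_{j+m}$, each value of $h$ contributes zero to the conditional expectation. $\Box$

### B.3 The two sources

The following two propositions construct the sources of Theorem 3.1(ii).

For a cell $I$, let $\Delta_I$ be the symmetric tent function of height $1$ with base $I$. Put $S_j=\sum_Ie(I)\Delta_I$, the sum being over cells of level $j$. Fix $L\in\mathbb N$. Let $(\gamma_j)_{j\in\mathbb Z}$ be $L$-periodic, with $\gamma_1,\dots,\gamma_L$ i.i.d. standard normal and independent of the tiling. Define
$$X^\circ(t)=\sum_{j\in\mathbb Z}\gamma_j2^{jH}\big(S_j(t)-S_j(0)\big).\tag{B.2}$$
The series converges because $|S_j|\le1$ and $S_j$ is $2^{1-j}$-Lipschitz.

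**Proposition B.1.** *For every $H\in(0,1)$ there are $m$, $L$, a constant $c_1>0$ and a Gaussian process $G$ with the following property. The process that equals $c_1X^\circ$ or $G$ according to an independent fair coin is a source with exponent $H$.*

*Proof.* By the invariances of Section B.2, $X^\circ$ is centered, has stationary increments and satisfies (S2).

By Lemma B.2, $S_j$ has spectral density
$$s_j(\omega)=(2\pi)^{-1}2^j\big|\widehat\Delta_{[0,1]}(2^j\omega)\big|^2\le C2^j\min\{1,|2^j\omega|^{-4}\}.$$
The processes $\gamma_jS_j$ are jointly stationary, so their cross-spectral densities are bounded by $(s_js_{j'})^{1/2}$. Hence $X^\circ$ has a spectral density
$$f^\circ(\omega)\le\Big(\sum_j2^{jH}s_j(\omega)^{1/2}\Big)^2\le C|\omega|^{-2H-1}.$$
By (S2), $f^\circ(2\omega)=2^{-2H-1}f^\circ(\omega)$.

Choose $c_1$ with $c_1^2f^\circ\le f_H$. Let $G$ be the centered Gaussian process with $G(0)=0$, stationary increments and spectral density $2f_H-c_1^2f^\circ$. The mixture then satisfies (S1) and (S2). The wavelet coefficients of $G$ form an ergodic sequence of positive variance, so it remains to prove (S3) for $X^\circ$.

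Write $d(0)=\sum_j\gamma_jy_j$, where $y_j=2^{jH}\int\psi S_j$. Then $|y_j|\le C\min\{2^{jH},2^{j(H-1)}\}$. Choose $m$ so large that $\psi$ does not vanish on some closed interval of length $2^{1-m}$. That interval always contains a cell of level $-m$. By Lemma B.2,
$$\mathbb E[y_{-m}^2\mid\theta_0]=2^{-2mH}\sum_{I\text{ of level }-m}\Big(\int\psi\Delta_I\Big)^2\ge v_0^2$$
for a constant $v_0>0$. Next choose $L$ so large that $\sum_{l\neq0}|y_{-m+lL}|\le v_0/2$.

The variable $d(0)^2$ is unchanged by $e\mapsto-e$, so (T3) gives $V=\mathbb E[d(0)^2\mid\theta_0,\gamma]$. This is a quadratic form in $(\gamma_1,\dots,\gamma_L)$ with a diagonal coefficient of at least $v_0^2/4$. Hence $V>0$ a.s. $\Box$

For the ergodic example, put $v(0)=\sqrt2\cos(\pi/8)$ and $v(1)=\sqrt2\sin(\pi/8)$. Then
$$v(0)+(-1)^\beta v(1)=\sqrt2\,v(\beta)\quad(\beta=0,1),\qquad v(0)^2+v(1)^2=2.\tag{B.3}$$
To a cell $I$ of type $(\beta_0,\dots,\beta_{m-1})$, assign
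$$\mu(I)=|I|^{1/2}e(I)\,v(\beta_0)\cdots v(\beta_{m-1}).$$
By (T2) and (B.3), $\mu(I)$ is the sum of the values of $\mu$ on the two halves of $I$. Also, $|\mu(I)|\le2^{m/2}|I|^{1/2}$, and an interval contains at most two maximal cells of each level. So there is a unique continuous function $X$ with $X(0)=0$ and increment $\mu(I)$ over each cell $I$. It satisfies
$$|X(t)-X(s)|\le C2^{m/2}|t-s|^{1/2},\tag{B.4}$$
with $C$ independent of $m$.

**Proposition B.2.** *For large $m$, this process is a source with exponent $1/2$, and its increments are ergodic under real time shifts.*

*Proof.* Centering, stationarity of increments and (S2) follow from the invariances of Section B.2. Given $\theta_j$, the type of each cell $I$ of level $j$ is uniform, so $\mathbb E[\mu(I)^2\mid\theta_j]=|I|$. Sum over the cells of level $j$ contained in $[0,t]$, use Lemma B.2, and let $j\to-\infty$. By (B.4), $\mathbb EX(t)^2=t$. This proves (S1).

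For (S3), let $\Psi(t)=\int_{-\infty}^t\psi$, which is supported in $[0,T]$. Summation by parts over the cells $I=[s_I,t_I)$ of level $-m$ gives
$$d(0)=\sum_I\Big(\int_I\psi(u)\big(X(u)-X(s_I)\big)du-\Psi(t_I)\mu(I)\Big).$$
By (T1) and (T2), each summand is $e(I)$ times a function of $\theta_0$. By (T3) and Lemma B.2, $V$ is therefore the sum of the squared summands. By (B.4), each integral is $O(2^{-m})$, and only $O(2^m)$ of them are nonzero. Thus
$$V^{1/2}\ge\Big(\sum_I\Psi(t_I)^2\mu(I)^2\Big)^{1/2}-C2^{-m/2}.$$
There are $r\in\mathbb N$ and $c_2>0$, depending only on $\psi$, such that $|\Psi|\ge c_2$ on a closed interval of length $2^{1-r}$. This interval contains a cell of level $-r$. For $m\ge r$, (B.3) shows that the sum of $\mu(I)^2$ over its subcells of level $-m$ is a product of $r$ factors $v(\beta)^2/2$. Hence $V^{1/2}\ge c_2\sin^r(\pi/8)-C2^{-m/2}$, which is positive for large $m$.

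Finally, we show that the flow $(\tau_t)$ is ergodic. Split an invariant $L^2$ function into its even and odd parts under $e\mapsto-e$. Both parts are invariant.

The even part is a function of $b$. Its conditional expectation given $\theta_j$ is rotation invariant for every $j$, so it is constant.

By (B.1), the functions $f=e_j\,g(\theta_{j+m})$, $j\in\mathbb N$, are dense among the odd functions. By Lemma B.2, such an $f$ is orthogonal to $f\circ\tau_t$ for $t\ge2^j$. So an odd invariant function is zero. $\Box$

The last proposition of this section gives the property used in the proof of Theorem 3.1(ii).

**Proposition B.3.** *For each of the two sources above, there are constants $c_0>0$ and $r_0\in\mathbb N$ with the following property. For every $N>T$, there are $N$ disjoint events $\Omega_l$, each of probability at least $c_0/N$, and deterministic subspaces $E_l\subseteq\mathbb R^N$ of dimension at most $r_0$, such that on $\Omega_l$,*
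$$\Big(\int X(k+u)\,\chi(du)\Big)_{k=1}^N\in E_l$$
*for every finite signed measure $\chi$ on $[-1,T]$ of total mass zero.*

*Proof.* Let $J$ be minimal with $2^{J-1}\ge N+T+1$, so that $2^J\le8N$. Each event prescribes the bits $b_0,\dots,b_{J+m-1}$, with $b_{J-1}=0$. For the first source, it also requires that the coin select $c_1X^\circ$. There are at least $N$ such events, each of probability at least $2^{-m-4}/N$.

Fix one event, and use the coordinate $u=t+\theta_0$, in which the cells of level $0$ are the intervals $[k,k+1)$. The window $0\le u\le N+T+1$ lies in the closure of one cell of level $J$, whose position and type are prescribed. By (T2), the types of all its subcells are prescribed, and so are their signs up to one common sign.

We claim that, on this window and modulo constants, $u\mapsto X(u-\theta_0)$ is a linear combination of a bounded number of functions $F$ determined by the event. Moreover, the restrictions $F(k+\cdot)|_{[0,1]}$, for integer $k$, all lie in a fixed finite-dimensional space $\mathcal S$.

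For the second source, one function $F$ suffices. Take $\mathcal S$ to be spanned by the constants and one profile for each of the $2^m$ types.

For (B.2), the levels $j>J$ contribute an affine function on the window, which accounts for $F(u)=u$. The levels $j\le J$ contribute one function $F$ for each residue class modulo $L$. On a cell of level $0$, the levels $j\ge1$ are affine. The levels $j\le0$ in one residue class sum to the sign of the cell times a profile determined by its type. So we may take $\dim\mathcal S\le2+L2^m$. This proves the claim.

For each $F$, the restrictions $F(k+\cdot)|_{[-1,T+1]}$, $k=1,\dots,N$, span a space of dimension at most $(T+2)\dim\mathcal S$. Hence, as $\Upsilon$ ranges over all linear functionals on $C[-1,T+1]$, the vectors $(\Upsilon F(k+\cdot))_{k\le N}$ fill a subspace of at most that dimension. Let $E_l$ be the sum of these subspaces over the functions $F$. The conclusion follows on taking $\Upsilon f=\int f(u+\theta_0)\chi(du)$, which annihilates constants. $\Box$

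## Appendix C. Additional results

This appendix contains the results used in the proof of Theorem 3.3.

Let $\operatorname{Lim}$ denote the limit along a fixed free ultrafilter on the subsequence under consideration. Let $n_s(A)$ be the number of singular values of $A$ exceeding $s$. For a sequence $A$ of random matrices with $O(N)$ rows and columns, and a sequence $S$ of random sets of size $O(N)$, define
$$\operatorname{rk}A=\sup_{s>0}\operatorname{Lim}N^{-1}\mathbb E\,n_s(A),\qquad\langle S\rangle=\operatorname{Lim}N^{-1}\mathbb E\,\#S .$$
Call $A$ *tight* if $\operatorname{Lim}N^{-1}\mathbb E\,n_s(A)\to0$ as $s\to\infty$. This holds when $\mathbb E\|A\|_F^2=O(N)$. If $\mathbb E\|A\|_F^2=o(N)$, then $\operatorname{rk}A=0$.

**Lemma C.1.** *For tight sequences of compatible dimensions, the following hold.*

(i) $\operatorname{rk}(A+B)\le\operatorname{rk}A+\operatorname{rk}B$ *and* $\operatorname{rk}(AB)\le\min\{\operatorname{rk}A,\operatorname{rk}B\}$.

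(ii) *(Sylvester's inequality.)* $\operatorname{rk}(A_SB^S)\ge\operatorname{rk}A_S+\operatorname{rk}B^S-\langle S\rangle$.

(iii) *(Submodularity.) If $A,B,B'$ have mean squared Frobenius norms $O(N)$, then*
$$\operatorname{rk}[A,B,B']+\operatorname{rk}A\le\operatorname{rk}[A,B]+\operatorname{rk}[A,B'].$$

*Proof.* The min–max principle gives $n_{s+t}(A+B)\le n_s(A)+n_t(B)$. If $q$ is the inner dimension of the product, it also gives
$$n_s(A)+n_t(B)-q\le n_{st}(AB)\le n_s(A)+n_t(B).$$
These imply (i) and (ii).

Under the moment bound in (iii), the mean spectral measures of $AA^*$, normalized by $N$, have bounded first moments. They converge weakly along the ultrafilter, and $\operatorname{rk}A$ is the mass of $(0,\infty)$ under the limit. By uniform integrability and dominated convergence,
$$\operatorname{rk}A=\lim_{\varepsilon\downarrow0}\operatorname{Lim}\frac{\mathbb E\log\det(I+AA^*/\varepsilon)}{N\log(1/\varepsilon)} .$$
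Now (iii) follows, because $\log\det(M+M')-\log\det M$ is nonincreasing in $M\succ0$ for $M'\succeq0$. $\Box$

The next lemma is the only place where self-similarity under all dilations is used. Let $\mathcal I$ be the $\sigma$-field of events, determined by $\mathcal H$ and the increments of $X$, that are invariant under all time shifts. We give $\mathbb T=\mathbb R/2\pi\mathbb Z$ its normalized Lebesgue measure.

**Lemma C.2.** *Suppose $(\mathcal H,X)$ satisfies (S1), is self-similar under all dilations given $\mathcal H$, and $X$ is a.s. nonzero in $L^2_{\rm loc}$. Then there is an $\mathcal I$-measurable finite symmetric measure $\zeta\ne0$ on $\mathbb R$, with $\mathbb E\zeta$ absolutely continuous, such that the following hold.*

(i) *For all $s,t\in\mathbb R$, almost surely,*
$$\frac1N\sum_{k=1}^Nd(k+s)d(k+t)\to\mathbb E[d(s)d(t)\mid\mathcal I]=\int e^{\mathrm i\omega(s-t)}\zeta(d\omega).$$
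*In particular, (S3) holds.*

(ii) *For all $R\in\mathbb N$ and $\delta>0$, there are $\mathcal I$-measurable probability measures $\rho_1,\dots,\rho_R\ll\zeta$ with the following property. If $W_1,\dots,W_R$ are conditionally independent with these laws, then they are distinct with probability at least $1-\delta$. Moreover, each $W_r$ modulo $2\pi$ has an unconditional density within $\delta$ of $1$ in $L^1(\mathbb T)$.*

*Proof.* By ergodic decomposition, $X$ has stationary increments conditionally on $\mathcal I$. Let $\xi$ be its conditional spectral measure on $\mathbb R\setminus\{0\}$. By (S1), $\mathbb E[\xi\mid\mathcal H]=f_{\mathcal H}(\omega)d\omega$, and there is no linear drift. So $\xi\neq0$ a.s., and a.s. $\xi$ does not charge the zeros of $\widehat\psi$. Thus $\zeta=|\widehat\psi|^2\xi$ is equivalent to $\xi$.

(i) Condition on $\mathcal H$. The shift flow acts on a separable $L^2$ space, so it has countably many eigenfrequencies. By self-similarity, their set is invariant under all dilations, so it equals $\{0\}$. A function invariant under the unit shift is a sum of eigenfunctions with frequencies in $2\pi\mathbb Z$. It is therefore $\mathcal I$-measurable, and Birkhoff's theorem gives (i).

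(ii) For $\lambda>0$, let $\rho^{(\lambda)}$ be the probability measure proportional to $\min\{1,(\omega/\lambda)^2\}\,\xi(d\omega)$, and let $W^{(\lambda)}$ be drawn from it. The process $\lambda^{\mathcal H}X(\cdot/\lambda)$ has the law of $X$. Its spectral measure is a multiple of the image of $\xi$ under $\omega\mapsto\omega/\lambda$. So $W^{(\lambda)}$ has the same unconditional law as $\lambda W^{(1)}$.

The variable $W^{(1)}$ has a density, since $\mathbb E\xi$ is absolutely continuous. Approximating that density by step functions shows that the density of $\lambda W^{(1)}$ modulo $2\pi$ tends to $1$ in $L^1(\mathbb T)$ as $\lambda\to\infty$. Take $\rho_r=\rho^{(\lambda^r)}$ with $\lambda$ large. Then $\log|W_r|/\log\lambda\to r$ in probability, which gives distinctness. $\Box$

The final proposition says that enough time shifts of any set of columns span a space at least as large as the set, up to a small error. The set may depend on the data.

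**Proposition C.1.** *Let the source be fully self-similar, and let $p/N\to c\le1$. For every $\delta\in(0,1)$ there is $R\in\mathbb N$ such that, for almost every $h>0$ and every sequence of random sets $D\subseteq\{1,\dots,p\}$,*
$$\operatorname{rk}[Z(h)_D,\dots,Z(Rh)_D]\ge\langle D\rangle-9\delta .$$

*Proof.* Let $R=\lceil\delta^{-2}\rceil$, and let $\rho=\rho_1\otimes\dots\otimes\rho_R$ be given by Lemma C.2(ii). Put $z(\omega)=(e^{\mathrm irh\omega})_{r=1}^R$. Let $\mathcal C$ be the Banach space of even continuous real functions on $\mathbb T$. For $g\in\mathcal C$, define the real symmetric matrix
$$\Gamma_g=\int e^{g(\omega)}z(\omega)z(\omega)^*\,\zeta(d\omega).$$

Lemma C.2(ii), applied with arbitrarily small tolerance, shows that $\zeta$ a.s. has at least $R$ points in its support. For distinct $\omega_1,\dots,\omega_R$, the Vandermonde determinant $\det[z(\omega_1),\dots,z(\omega_R)]$ vanishes for only countably many $h$. By Fubini's theorem, almost every $h$ therefore has two properties: $\Gamma_0$ is a.s. nonsingular, and the determinant is nonzero at $(W_1,\dots,W_R)$ with probability at least $1-\delta$. Fix such an $h$.

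*Step 1: choice of a filter.* Consider the Lipschitz functional
$$\Phi(g)=\frac1R\,\mathbb E\log\frac{\det\Gamma_g}{\det\Gamma_0}-\int_{\mathbb T}g,\qquad g\in\mathcal C.$$
Let $Q$ be the probability measure proportional to $|\det[z(\omega_1),\dots,z(\omega_R)]|^2\zeta^{\otimes R}$, and let $G=\sum_rg(\omega_r)$. By the Cauchy–Binet (Andréief) identity, $\det\Gamma_g/\det\Gamma_0=\int e^G\,dQ$.

Where the determinant is nonzero, $\rho$ has a density with respect to $Q$. So there are a constant $L_0\ge1$ and a random set $A\subseteq\mathbb R^R$, neither depending on $g$, such that $\rho\le L_0Q$ on $A$ and $\mathbb E\rho(A^c)\le2\delta$. Then
$$\int e^GdQ\ge\max\Big\{\frac1{L_0}\int_Ae^Gd\rho,\ e^{-\|G\|_\infty}\Big\}\ge\frac1{2L_0}\int\exp\big(G\mathbf 1_A-\|G\|_\infty\mathbf 1_{A^c}\big)\,d\rho .$$
By Jensen's inequality,
$$\log\int e^GdQ\ge-\log(2L_0)+\int G\,d\rho-2R\|g\|_\infty\rho(A^c).$$
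Taking expectations and using Lemma C.2(ii), we get $\Phi(g)\ge-C-5\delta\|g\|_\infty$.

Ekeland's principle (Ekeland (1974)) states that if $\Phi_1$ is continuous and bounded below on a Banach space, then some $g$ satisfies $\Phi_1(g+f)\ge\Phi_1(g)-\delta\|f\|$ for all $f$. Apply it to $\Phi+5\delta\|\cdot\|_\infty$. We obtain $g\in\mathcal C$ at which the derivative of $\Phi$ in any direction $f$ has modulus at most $6\delta\|f\|_\infty$. That derivative equals $\int_{\mathbb T}f(\kappa-1)$, where $\kappa$ is the even density of the image on $\mathbb T$ of the probability measure
$$R^{-1}\,\mathbb E\big[e^{g}\,z^*\Gamma_g^{-1}z\ \zeta(d\omega)\big].$$
Consequently,
$$\|\kappa-1\|_{L^1(\mathbb T)}\le6\delta.\tag{C.1}$$

*Step 2: approximate isotropy.* Let $\mathbf T(f)$ be the $N\times N$ Toeplitz matrix with symbol $f$, and put $\mathbf T=\mathbf T(e^g)$. Let $M_i=[x_i(h),\dots,x_i(Rh)]$, and let $\Gamma_{g,i}$ be the matrix $\Gamma_g$ of the $i$-th copy. Set
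$$U_i=\mathbf T^{1/2}M_i\Gamma_{g,i}^{-1/2}.$$
Approximate $e^g$ uniformly by trigonometric polynomials and use Lemma C.2(i). This shows that $U_1^*U_1\to I_R$ in probability. Conditioning on $\mathcal I$ gives $\mathbb E\,M_i\Gamma_{g,i}^{-1}M_i^*=(R/N)\mathbf T(e^{-g}\kappa)$. Hence
$$\frac NR\,\mathbb EU_iU_i^*\preceq\mathbf T^{1/2}\,\mathbf T\big(e^{-g}(1+|\kappa-1|)\big)\,\mathbf T^{1/2}=:I+S.$$
For a positive operator, the compression of the inverse dominates the inverse of the compression. So $\mathbf T(e^{-g})\succeq\mathbf T^{-1}$, and $S\succeq0$. By Fejér's theorem, $N^{-1}\operatorname{tr}(\mathbf T(f_1)\mathbf T(f_2))\to\int_{\mathbb T}f_1f_2$ for continuous $f_1$ and integrable $f_2$. Thus (C.1) gives $\operatorname{tr}S\le(6\delta+o(1))N$.

*Step 3: the rank bound.* Call $i$ *good* if $\|U_i^*U_i-I_R\|\le\delta$. The expected number of indices that are not good is $o(N)$. Let $B=R^{-1}\sum_{i\text{ good}}U_iU_i^*$, and let $B'\preceq B$ be the same sum restricted to $i\in D$. By Step 2 and independence,
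$$\mathbb EB\preceq(p/N)(I+S),\qquad\mathbb E\|B-\mathbb EB\|_F^2\le4p/R .$$
Let $\Pi$ be the spectral projection of $B'$ for the interval $(s,\infty)$. Then
$$(1-\delta)\,\#\{i\in D\text{ good}\}\le\operatorname{tr}B'\le sN+\operatorname{tr}(\Pi B)\le sN+\frac pN\big(n_s(B')+\operatorname{tr}S\big)+\sqrt N\,\|B-\mathbb EB\|_F .$$
Take expectations, divide by $N$, pass to the limit and let $s\downarrow0$. Since $c\le1$ and $\langle D\rangle\le1$,
$$\operatorname{rk}B'\ge\langle D\rangle-\delta-6\delta-2R^{-1/2}\ge\langle D\rangle-9\delta .$$
Finally, the $\Gamma_{g,i}$ are a.s. nonsingular and their common law does not depend on $n$, so $\operatorname{diag}(\Gamma_{g,i}^{-1})$ is tight. Thus $B'$ is a product of tight sequences, one of which is $[Z(h)_D,\dots,Z(Rh)_D]$. Lemma C.1(i) completes the proof. $\Box$
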